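# Identification of general bounded systems with quantized observations and designed thresholds: a transfer principle for mean-square errors

Claude

*Autonomous unpublished manuscript*

**Abstract** For a regular system with finitely many parameters and Gaussian noise, a binary sensor whose threshold follows the predicted output loses a factor $\pi/2$ in asymptotic variance. This paper extends that law to arbitrary model classes with bounded noise-free outputs. The inputs are known and open-loop. The noise is i.i.d., with a known positive density whose logarithm has a bounded second derivative. Firstly, binary observations with designed thresholds are compared with exact observations in Gaussian noise whose variance is the inverse of the best Fisher information of one bit. Every mean-square error function attainable on one side is attainable on the other, up to factors $1\pm\varepsilon$ in error and noise level and an additive term. That term is proportional to the uniform-norm entropy of the class at one fixed resolution, and its order cannot be reduced in general. The comparison covers quadratic losses of bounded condition number and the cumulative prediction error. Secondly, the results are extended to multi-threshold sensors. For i.i.d. inputs, integrated squared error and any class that is totally bounded in the uniform norm, the additive term is exponentially small. With Gaussian noise, $n$ binary observations are then asymptotically worth $2n/\pi$ exact ones. The schemes are mixtures of Bayesian algorithms and are not claimed to be computationally efficient.

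**Keywords** system identification, quantized observation, designed threshold, nonparametric system, asymptotic efficiency, mutual information

## 1 Introduction

Since the invention of least squares, estimation from exactly measured outputs has grown far beyond linear models with a few parameters [1]. It now covers regularized, nonlinear, time-varying and nonparametric models, and in some cases even the optimal constant in the error is known [2, 3].

Many sensors, however, report only the interval in which the output lies [4]. Their thresholds may be fixed, or they may be adjusted according to past reports. In the latter case a basic question arises: how much of the theory for exact outputs survives, and at what price?

For finitely many parameters the answer is well developed. Ref. [5] obtained efficient estimates under periodic inputs. Guo and Zhao [6] treated a scalar gain under bounded persistent excitations by centering the thresholds at the predicted output. For Gaussian noise their error bound is $\pi/2$ times the least squares error with one threshold, and they optimized the corresponding constant for several thresholds. They asked for the most efficient algorithm, for more general models, and for the use of such algorithms in control. Later, Ref. [7] attained the Cramér–Rao bound for linear systems with adaptive thresholds and i.i.d. inputs, and Ref. [8] gave efficient algorithms for fixed thresholds. Ref. [9] proved that no sequential one-bit scheme improves on $\pi/2$ for a Gaussian mean. The factor can be avoided if the sensor itself stores and processes past outputs [10], which is not allowed here.

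Less is known for larger model classes. Ref. [11] proved consistency of a kernel algorithm with adaptive binary sensors, and Ref. [12] derived lower bounds under communication constraints from Fisher information. The closest general tool for exact constants is Le Cam equivalence, by which Ref. [13] approximated nonparametric generalized linear models by Gaussian ones. That result requires smoothness greater than $1/2$, a restriction known to be necessary in related models [14].

An arbitrary model class brings two difficulties. On the one hand, there is no local parameter, so Cramér–Rao bounds and linearization are unavailable. The optimal error is usually unknown even for exact outputs. On the other hand, each observation affects all later thresholds, and a converse has to cover every such dependence.

This paper compares the quantized and exact problems without solving either. We begin with binary observations. For any bounded class and known open-loop inputs, Theorem 1 converts every estimator for exact outputs into a binary scheme, and conversely. The errors are compared at every parameter value. Hence risk bounds, oracle inequalities and minimax lower bounds carry over with their constants, up to an arbitrarily small slack, whenever they dominate an explicit entropy term. Theorem 2 does the same for prediction and feedforward regulation.

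For several thresholds the same statements hold, and in the Gaussian case the constant is the one optimized in [6]. For i.i.d. inputs and a class that is totally bounded in the uniform norm, Theorem 4 gives the equivalent number of exact observations with an exponentially small remainder. It requires no smoothness, convexity or identifiability of the parametrization.

The proofs use the weak-signal expansion of mutual information [15], the channel-by-channel replacement familiar from the comparison of channels [16], and the relation between information and mean-square error [17]. Refs. [18, 19] used related ideas to replace a fixed weak channel by a Gaussian one in low-rank matrix and block models. The new elements are a two-sided comparison valid for every prior under threshold feedback, and a randomization of the predictor that turns this comparison into an upper bound on the error.

Section 2 formulates the problem. Sections 3 and 4 treat binary and multi-threshold observations, respectively. Section 5 gives examples, and Section 6 concludes. The technical lemmas are proved in the Appendix.

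## 2 Problem formulation

Consider the system

$$y_k=f(\phi_k,\theta)+d_k,\qquad q_k=\sum_{j=1}^{L-1}\mathbf 1\{y_k>c_k^j\},\qquad k=1,\dots,n. \tag{1}$$

Here $f$ is known, $\theta$ belongs to an arbitrary known set $\Theta$, and only $q_k\in\{0,\dots,L-1\}$ is observed. Except in Subsection 4.2, the inputs $\phi_1,\dots,\phi_n$ are deterministic and known in advance. Since $\phi_k$ may contain the time and the whole input history, (1) includes nonlinear and time-varying output-error models. Write

$$\mu=\mu(\theta)=\big(f(\phi_k,\theta)\big)_{k\le n},\qquad \mathcal M=\{\mu(\theta):\theta\in\Theta\}.$$

A *scheme* chooses the thresholds $c_k^j$ from $q_1,\dots,q_{k-1}$ and an independent random seed. It produces either a final estimate $\hat\mu$, or predictions $g_k$ made before $q_k$ is seen. Its identification error and cumulative prediction error are

$$R(\theta)=E_\theta(\hat\mu-\mu)^{\mathrm T}W(\hat\mu-\mu),\qquad S(\theta)=\sum_{k=1}^nE_\theta(g_k-\mu_k)^2 . \tag{2}$$

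**Assumption 1.** $\mathcal M\subset[-B,B]^n$ for a known constant $B$.

**Assumption 2.** The $d_k$ are i.i.d. with a known distribution function $F$ and density $p>0$. The function $\log p$ is twice continuously differentiable, and $|(\log p)''|\le A$.

**Assumption 3.** $W$ is symmetric and $K^{-1}I_n\preceq W\preceq I_n$.

**Remark 1.** Assumption 2 covers Gaussian, logistic, Student and Cauchy noises. The choice $W=I_n$ gives the output error. For a linear system, another choice gives the parameter error, and Assumption 3 then becomes an excitation condition; see Section 5.

Let $\psi=-p'/p$ and $J_\infty=E\psi^2(d_1)$. For offsets $-\infty=a_0<a_1<\dots<a_L=\infty$, put

$$J(a)=\sum_{j=0}^{L-1}\frac{(p(a_j)-p(a_{j+1}))^2}{F(a_{j+1})-F(a_j)},\qquad J_L=\sup_aJ(a). \tag{3}$$

Thus $J(a)$ is the Fisher information of one quantized observation, and $0<J_L\le J_\infty$. For $N(0,\sigma^2)$ noise, $J_2=2/(\pi\sigma^2)$, attained at $a_1=0$ [9].

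We compare (1) with the *reference system of precision $\lambda$*,

$$z_k=f(\phi_k,\theta)+\lambda^{-1/2}\xi_k, \tag{4}$$

where the $\xi_k$ are i.i.d. standard normal and $z_k$ is observed exactly. Its errors (2) are denoted by $R^\circ$ and $S^\circ$.

Let $N(\eta)$ be the least number of cells in a partition of $\mathcal M$ into sets of maximum-norm diameter at most $\eta$, and put

$$H(\eta)=1+\log N(\eta).$$

The resolution $\eta$ will not depend on $n$.

## 3 Identification with binary-valued observations

In this section $L=2$. We keep the symbol $L$ in the formulas, so that they can be used again in Section 4.

### 3.1 Identification algorithm

Fix a finitely supported prior on $\mathcal M$, offsets $a$ with $\lambda=J(a)$, and $\rho\in(0,\lambda/2)$. Put

$$w_j(h)=F(a_{j+1}-h)-F(a_j-h),\qquad w_j=w_j(0),\qquad s_j=w_j'(0)/w_j .$$

Then $\sum_jw_js_j=0$ and $\sum_jw_js_j^2=\lambda$. By continuity there are $e_j\in(0,1)$ such that

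$$e_j\lambda+e_j(1-e_j)s_j^2=\rho . \tag{5}$$

Let $v_j=w_je_j/(1-e_j)$. The algorithm draws a randomized copy $q_k'$ of each observation and runs as follows:

$$g_k=E[\mu_k\mid q_1',\dots,q_{k-1}'],\qquad c_k^j=g_k+a_j, \tag{6}$$

$$P(q_k'=i\mid q_k=j)=T(i\mid j):=\frac{\mathbf 1\{i=j\}+v_i}{1+\sum_lv_l}, \tag{7}$$

$$\hat\mu=E[\mu\mid q_1,q_1',\dots,q_n,q_n']. \tag{8}$$

**Remark 2.** As in [6], the threshold follows the prediction. For Gaussian noise and $a_1=0$, (7) flips the bit with a small probability. Its purpose is to keep a small part of every observation out of the feedback loop. Equation (5) makes this part equally informative for all values of $q_k'$.

For the given prior, let $\Sigma=E(\hat\mu-\mu)(\hat\mu-\mu)^{\mathrm T}$. For the reference system, let $\Sigma^\circ(\lambda)=E\operatorname{Cov}(\mu\mid z)$, and let $\mathcal I(\lambda)$ be the mutual information between $\mu$ and $z$. The following properties are proved in the Appendix.

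**Proposition 1.** Under Assumptions 1 and 2, for every $\gamma\in(0,1)$ there are $\eta,C>0$, depending only on $\gamma,a,\rho,B,p$, such that for every $n$, $\mathcal M$ and prior:

i) $\operatorname{tr}\Sigma\le(1+\gamma)\operatorname{tr}\Sigma^\circ(\lambda-2\rho)+CH(\eta)$;

ii) $\operatorname{tr}W'\Sigma\ge(1-\gamma)\operatorname{tr}W'\Sigma^\circ(\lambda+2\rho)-CH(\eta)$ whenever $I_n/2\preceq W'\preceq I_n$;

iii) $(\lambda-2\rho)\sum_kE(g_k-\mu_k)^2\le2\mathcal I(\lambda)+CH(\eta)$.

### 3.2 Properties of the identification algorithm

**Theorem 1.** Let $L=2$ and let Assumptions 1–3 hold. For every $\varepsilon\in(0,1)$ there are $\eta,C>0$, depending only on $\varepsilon,B,K,p$, with the following properties.

i) For every estimator for the reference system of precision $(1-\varepsilon)J_L$, there is a finite random mixture of algorithms (6)–(8) such that

$$R(\theta)\le(1+\varepsilon)R^\circ(\theta)+CH(\eta)\quad\text{for all }\theta\in\Theta. \tag{9}$$

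ii) For every scheme for (1), there is an estimator for the reference system of precision $(1+\varepsilon)J_L$ such that

$$R^\circ(\theta)\le(1+\varepsilon)R(\theta)+CH(\eta)\quad\text{for all }\theta\in\Theta. \tag{10}$$

*Proof.* By Lemma A5 it suffices to prove the corresponding inequalities between Bayes risks for each finitely supported prior. We write $H=H(\eta)$ and let $C$ change from line to line.

i) Put $\gamma=\varepsilon/(8K)$ and choose $m$ with $(1+\gamma)^{m-1}\ge2K$. Let

$$\rho=\frac{\varepsilon J_L}{4m},\qquad \lambda_j=J_L-4j\rho,\qquad t_j=\operatorname{tr}\Sigma^\circ(\lambda_j),\qquad 0\le j\le m.$$

The function $J(a)$ is continuous and tends to zero as $a_1\to\infty$, so it takes every value in $(0,J_L)$. For $1\le j\le m$, let algorithm $j$ be (6)–(8) with $J(a)=\lambda_j+2\rho$. Choose $\eta$ and $C$ so that Proposition 1 holds for all $m$ algorithms.

Suppose first that $t_j\le(1+\gamma)t_{j-1}$ for some $j$. Use algorithm $j$, and subtract Proposition 1 ii), with $W'=I_n-W/2$, from i). This gives

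$$\begin{aligned}\tfrac12\operatorname{tr}W\Sigma&\le(1+\gamma)^2t_{j-1}-(1-\gamma)\big(t_{j-1}-\tfrac12\operatorname{tr}W\Sigma^\circ(\lambda_{j-1})\big)+CH\\&\le\tfrac12\operatorname{tr}W\Sigma^\circ(\lambda_{j-1})+4\gamma t_{j-1}+CH.\end{aligned}$$

Since $t_{j-1}\le K\operatorname{tr}W\Sigma^\circ(\lambda_{j-1})$ and $\Sigma^\circ(\lambda_{j-1})\preceq\Sigma^\circ(\lambda_m)$, we obtain

$$\operatorname{tr}W\Sigma\le(1+\varepsilon)\operatorname{tr}W\Sigma^\circ(\lambda_m)+CH.$$

If there is no such $j$, then $t_m\ge2Kt_1$, and algorithm 1 gives

$$\operatorname{tr}W\Sigma\le2t_1+CH\le t_m/K+CH\le\operatorname{tr}W\Sigma^\circ(\lambda_m)+CH.$$

As $\lambda_m=(1-\varepsilon)J_L$, assertion i) follows.

ii) We give the scheme additional data while leaving its thresholds unchanged. At time 0, reveal the cell that contains $\mu$ in a partition attaining $N(\eta)$, and let $g$ be a fixed point of that cell. At time $k$, the quantizer in use has Fisher information $j_k\le J_L$ at $\mu_k=g_k$. Reveal $y_k$ itself with probability $(J_L-j_k)/(J_\infty-j_k)$, where $0/0=0$.

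Every enlarged observation now has Fisher information exactly $J_L$ at $g_k$, and $|\mu_k-g_k|\le\eta$. The enlarged record $O$ therefore satisfies Lemma A3 with $\lambda=J_L$ and $\Gamma=0$. Apply Lemma A4 with $s=\varepsilon J_L$, and with $\tau$ so small that $(1+\varepsilon)(1-2K\tau/s)\ge1$. It yields

$$\operatorname{tr}W\Sigma^\circ((1+\varepsilon)J_L)\le(1+\varepsilon)\operatorname{tr}\big(W\,E\operatorname{Cov}(\mu\mid O)\big)+CH.$$

The trace on the right is at most the Bayes risk of the original scheme. ∎

**Remark 3.** For $W=I_n$, Proposition 1 i) alone proves (9), so a maximizer of $J(a)$ can be used throughout. For Gaussian noise the threshold is then exactly the prediction.

For convex classes the slack in the precision can be removed.

**Corollary 1.** Under the conditions of Theorem 1, let $\mathcal M$ be convex. Let $R_*$ and $R_*^\circ(\lambda)$ be the minimax errors of (1) and (4). For every $\varepsilon>0$ there are $\eta,C$, depending only on $\varepsilon,B,K,p$, such that

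$$|R_*-R_*^\circ(J_L)|\le\varepsilon R_*^\circ(J_L)+CH(\eta).$$

*Proof.* Shrinking $\mathcal M$ towards one of its points by a factor $t\le1$ gives a subset of $\mathcal M$. Rescaling then shows that $R_*^\circ(\lambda)\ge t^2R_*^\circ(t^2\lambda)$. Combine this with (9) and (10), applied with a smaller $\varepsilon$. ∎

The next theorem concerns the on-line performance.

**Theorem 2.** Let $L=2$ and let Assumptions 1 and 2 hold. For every $\varepsilon\in(0,1)$ there are $\eta,C>0$, depending only on $\varepsilon,B,p$, such that the following holds for the reference system of precision $J_L$.

i) For every predictor for (4), there is a scheme with thresholds $c_k^j=g_k+a_j$ and fixed offsets such that $S(\theta)\le(1+\varepsilon)S^\circ(\theta)+CH(\eta)$ for all $\theta$.

ii) For every scheme for (1), there is a predictor for (4) such that $S^\circ(\theta)\le(1+\varepsilon)S(\theta)+CH(\eta)$ for all $\theta$.

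*Proof.* Again Lemma A5 reduces the claims to Bayes risks. Fix a prior, and let

$$\Pi^\circ=\sum_kE\operatorname{Var}(\mu_k\mid z_1,\dots,z_{k-1})$$

be the Bayes prediction error of the reference system.

i) The chain rule and the capacity bound for a Gaussian channel give $2\mathcal I(J_L)\le J_L\Pi^\circ$. Choose $a$ and $\rho$ with $(1+\varepsilon)(J(a)-2\rho)\ge J_L$, and apply Proposition 1 iii).

ii) Enlarge the record as in the proof of Theorem 1 ii). Its Bayes prediction error $\Pi$ is at most that of the scheme. By (A3), (A4) and the concavity of $\mathcal I$,

$$(J_L+\tau)\Pi\ge2\mathcal I(J_L-\tau)-CH\ge2(1-\tau/J_L)\mathcal I(J_L)-CH.$$

Lemma A2 applies to the reference system, with the binary variables $\mathbf 1\{z_k>0\}$. Together with Lemma A1 and the chain rule, it gives $2\mathcal I(J_L)\ge(J_L-\tau)\Pi^\circ-CH$. Taking $\tau$ small completes the proof. ∎

**Remark 4.** Consider the regulation problem $y_k=\mu_k+u_k+d_k$ with $N(0,\sigma^2)$ noise, an unknown disturbance $\mu\in\mathcal M$, and one binary sensor fixed at the set point $y^*$. The control $u_k=y^*-g_k$ realizes (6) with $a_1=0$, which is an admissible offset in the proof above. Its cost is $\sum_kE(y_k-y^*)^2=n\sigma^2+S(\theta)$. In the sense of Theorem 2, the attainable excess costs are therefore those of an exact sensor with noise variance $\pi\sigma^2/2$.

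## 4 Identification with multi-threshold quantized observations

We now allow any $L\ge2$. We first extend the above theorems, then express the price of quantization as a number of observations, and finally discuss the choice of the quantizer.

### 4.1 Identification algorithm and its properties

The algorithm is (6)–(8) with $L-1$ offsets.

**Theorem 3.** Proposition 1, Theorems 1 and 2 and Corollary 1 hold under their respective assumptions for every $L\ge2$, with constants that may also depend on $L$.

*Proof.* The construction (5)–(8), the proofs in Section 3 and the Appendix are written for a general $L$, and none of their steps uses $L=2$. ∎

### 4.2 The equivalent number of exact observations

For a fixed finite-dimensional class, $H(\eta)$ typically has the same order as $R$, and Theorem 1 does not identify the constant. With i.i.d. inputs this limitation disappears.

In this subsection the $\phi_k$ are i.i.d. with a known law $P$ and are independent of the noise. The thresholds at time $k$ may also depend on $\phi_1,\dots,\phi_k$. The error of an estimate $\hat f$ is

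$$E\int\big(\hat f(\phi)-f(\phi,\theta)\big)^2P(\mathrm d\phi).$$

We compare (1) with exact observation of the same system, with the same noise law. Put $\kappa_L=J_L/J_\infty$.

**Theorem 4.** Let Assumption 2 hold, and let $\mathcal F=\{f(\cdot,\theta):\theta\in\Theta\}$ be bounded by $B$ and totally bounded in $L^\infty(P)$. For every $L\ge2$ and $\varepsilon\in(0,1)$ there are $c,C>0$, independent of $n$, with the following properties.

i) For every estimator based on $\lfloor(1-\varepsilon)\kappa_Ln\rfloor$ exact observations, there is a scheme based on $n$ quantized observations such that $R_{\rm quant}(\theta)\le(1+\varepsilon)R_{\rm exact}(\theta)+Ce^{-cn}$ for all $\theta$.

ii) For every scheme based on $n$ quantized observations, there is an estimator based on $\lceil(1+\varepsilon)\kappa_Ln\rceil$ exact observations such that $R_{\rm exact}(\theta)\le(1+\varepsilon)R_{\rm quant}(\theta)+Ce^{-cn}$ for all $\theta$.

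*Proof.* Take $\gamma>0$ small, then $\tau>0$ small compared with $\gamma$, and put $\eta=\tau/C_0$ with $C_0$ from Lemma A1. We may assume that $n$ is large, and we omit integer parts.

*Step 1: localization.* The closure of $\mathcal F$ in $L^\infty(P)$ is compact and embeds continuously and injectively in $L^2(P)$. Hence there is $\eta_1>0$ such that $\|f-g\|_2\le\eta_1$ implies $\|f-g\|_\infty\le\eta$ on $\mathcal F$.

Spend $\gamma n$ observations on $b_k=\mathbf 1\{y_k>0\}$. The conditional mean of $b_k$ is $G(f(\phi_k))$, where $G(h)=1-F(-h)$ has a derivative between two positive constants on $[-B,B]$. Minimize $\sum_k(b_k-G(g(\phi_k)))^2$ over a sufficiently fine finite net of $\mathcal F$. By Hoeffding's inequality, the minimizer $g$ satisfies $\|f-g\|_2\le\eta_1$ except with probability $Ce^{-cn}$, uniformly in $f$.

It thus suffices to treat each of the finitely many classes $\{f\in\mathcal F:\|f-g\|_\infty\le\eta\}$, using the remaining observations. By Lemma A5 we may fix a finitely supported prior on one such class.

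*Step 2: comparison of information.* Consider a new observation whose sensor has Fisher information $\lambda$ at $g(\phi_k)$. Apply Lemma A1 conditionally on $\phi_k$ and on the data already held, and then average. The information about $f$ increases by an amount $\Delta$ satisfying

$$(\lambda-\tau)\,e\le2\Delta\le(\lambda+\tau)\,e, \tag{11}$$

where $e$ is the Bayes risk before that observation. For an exact observation, $\lambda=J_\infty$.

The difference $J_\infty-J(a)$ is at least the least mean-square error of approximating $\psi(d_1)$ by $L$ values. This is positive, because the support of $\psi(d_1)$ contains an interval. Hence $J_L<J_\infty$. For $J_L/2\le\lambda\le J_L$ and small $\tau$, the numbers $\alpha_\pm=(\lambda\pm\tau)/(J_\infty\mp\tau)$ therefore lie in $(0,1)$. By (11), $\Delta$ lies between the increments given by an exact observation that is retained with probability $\alpha_-$ or $\alpha_+$.

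Let $i(m)$ and $e(m)$ be the information and the Bayes risk for $m$ exact observations. Let $I_{m,s}$ be the information in $m$ sequential observations of Fisher information $\lambda$ together with $s$ further exact ones, where $n/2\le m\le n$ and $s\le n$. Replace the $m$ observations one at a time, starting from the last, so that no remaining sensor depends on a replaced observation. This gives

$$E\,i(s+N_-)\le I_{m,s}\le E\,i(s+N_+),$$

where $N_\pm$ is binomial with parameters $m$ and $\alpha_\pm$. Since $i$ is nondecreasing and grows at most linearly, Hoeffding's inequality yields

$$i\big(s+m\lambda/J_\infty-C_1\tau n\big)-Ce^{-cn}\le I_{m,s}\le i\big(s+m\lambda/J_\infty+C_1\tau n\big)+Ce^{-cn}, \tag{12}$$

where $C_1$ depends only on $p$.

*Step 3: proof of i).* Use the thresholds $g(\phi_k)+a_j$ with $\lambda=J(a)$ close to $J_L$. Let $e_q$ be the Bayes risk after $(1-\gamma)n$ such observations. Bound $I_{(1-\gamma)n,0}-I_{(1-2\gamma)n,0}$ from below by (11), and from above by (12) and (11). Then

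$$\gamma(\lambda-\tau)e_q\le(J_\infty+\tau)\Big(\frac{\gamma\lambda}{J_\infty}+2C_1\tau\Big)\,e\Big(\frac{(1-2\gamma)\lambda n}{J_\infty}-C_1\tau n\Big)+Ce^{-cn}.$$

If $J_L-\lambda$, $\gamma$ and $\tau/\gamma$ are small, this gives $e_q\le(1+\varepsilon)e((1-\varepsilon)\kappa_Ln)+Ce^{-cn}$.

*Step 4: proof of ii).* Raise the Fisher information of every observation at $g(\phi_k)$ to $J_L$, by revealing $y_k$ at random as in Theorem 1. Let $e_q$ be the resulting Bayes risk, which is at most that of the scheme. Bounding $I_{n,\gamma n}-I_{n,0}$ from both sides gives

$$\gamma(J_\infty+\tau)e_q\ge(J_\infty-\tau)(\gamma-2C_1\tau)\,e\big((\kappa_L+\gamma)n\big)-Ce^{-cn}.$$

Including Step 1, we have used $(\kappa_L+2\gamma)n$ exact observations. Taking $2\gamma<\varepsilon\kappa_L$ and $\tau/\gamma$ small proves ii). ∎

### 4.3 Optimal scheme of the quantizer

In the above comparisons, the design of the thresholds reduces to maximizing (3), a problem that involves neither the system nor the inputs. For log-concave noise, more general sensors bring no improvement.

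**Theorem 5.** Suppose in addition that $p$ is log-concave. Then, for every $L\ge2$, parts ii) of Theorems 1, 2 and 4 remain true when $q_k$ is an arbitrary, possibly randomized, $L$-valued function of $y_k$, selected from the same data as the thresholds.

*Proof.* Those proofs use only the bound $J_L$ on the Fisher information of each quantizer. We verify this bound by a standard argument, cf. [20]. If $q$ takes $L$ values and $\bar s_j=E[\psi(d_1)\mid q=j]$, its Fisher information is

$$J_\infty-E(\psi(d_1)-\bar s_q)^2\le J_\infty-E\min_j(\psi(d_1)-\bar s_j)^2 .$$

Since $\psi$ is nondecreasing, the nearest-value rule can be realized with at most $L-1$ thresholds. The Fisher information of that rule is at least the right-hand side. ∎

**Remark 5.** For Gaussian noise and symmetric thresholds, $1/J(a)$ is the quantity minimized in [6, Theorem 7]. Maximizing $J(a)$ is the problem of minimum mean-square quantization [21], which gives $\kappa_2=2/\pi$, $\kappa_4\approx0.8825$ and $\kappa_8\approx0.9655$.

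## 5 Examples

**1) Linear systems of any dimension.** Let $y_k=\phi_k^{\mathrm T}\theta+d_k$ with $\|\phi_k\|\le M$, and let $\Theta$ be any subset of the ball $\|\theta\|\le\bar\theta$. Then

$$\log N(\eta)\le4M^2\bar\theta^2\eta^{-2}\log(2n+1), \tag{13}$$

whatever the dimension. This follows from the perceptron argument, cf. [22]. Start from $\vartheta=0$. While $|\phi_k^{\mathrm T}(\theta-\vartheta)|>\eta/2$ for some $k$, add $\pm\eta\phi_k/(2M^2)$ to $\vartheta$, with the sign of that error. Each step reduces $\|\theta-\vartheta\|^2$ by at least $\eta^2/(4M^2)$. Grouping the parameters by the final $\vartheta$ gives (13).

Let $\Phi$ have rows $\phi_k^{\mathrm T}$. Suppose that $D=\Phi^{\mathrm T}\Phi$ has smallest eigenvalue $\delta>0$ and condition number at most $K$. The matrix

$$W=\delta\,\Phi D^{-2}\Phi^{\mathrm T}+I_n-\Phi D^{-1}\Phi^{\mathrm T}$$

satisfies Assumption 3. For $\hat\theta=D^{-1}\Phi^{\mathrm T}\hat\mu$, the loss is at least $\delta\|\hat\theta-\theta\|^2$, with equality if $\hat\mu=\Phi\hat\theta$. Hence every reference estimator $\hat\theta^\circ$ of precision $(1-\varepsilon)J_L$, linear or not, has a quantized counterpart with

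$$E\|\hat\theta-\theta\|^2\le(1+\varepsilon)E\|\hat\theta^\circ-\theta\|^2+C\log(2n+1)/\delta,\qquad\theta\in\Theta,$$

and the converse holds as in (10). The constant $C$ does not depend on the dimension.

**2) A time-varying gain.** Let $y_k=\theta_k\phi_k+d_k$ with $|\phi_k|=1$ and $W=I_n$. Suppose that $\theta_k=\theta(k/n)$, where $\theta(\cdot)$ ranges over a bounded Hölder ball of any exponent $\beta\in(0,1]$. Then $H(\eta)=O(1)$, while the reference minimax error has order $n^{1/(2\beta+1)}$ by standard bounds [3]. For bounded nondecreasing gains, $H(\eta)=O(\log n)$ and that error is at least of order $n^{1/3}$. In both cases Corollary 1 gives

$$R_*/R_*^\circ(J_L)\to1,$$

without any knowledge of the two constants.

Where the reference constant is known, it transfers. Let the gain sequence be $\sum_{j\le n}x_ju_j$, where $u_1,\dots,u_n\in\mathbb R^n$ have uniformly bounded entries and $u_i^{\mathrm T}u_j=n\mathbf 1\{i=j\}$. Let $\sum_jj^{2\beta}x_j^2\le Q$ with $\beta>1/2$. By (13), $H(\eta)=O(\log n)$. Pinsker's theorem [2, 3] and Corollary 1 then give

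$$\frac{R_*}{n}\sim\big((2\beta+1)Q\big)^{1/(2\beta+1)}\Big(\frac{\beta}{(\beta+1)\,nJ_L}\Big)^{2\beta/(2\beta+1)} .$$

**3) The entropy term is needed in both directions.** Take $L=2$, $W=I_n$, Gaussian noise and $\varepsilon<1/2$. In both classes below, $H(\eta)=O(m)$.

Let $\mathcal M=[-B,B]^m\times\{0\}^{n-m}$ carry the uniform prior. Given the seed, the noises and the other coordinates, $\hat\mu_k$ takes at most two values. Every scheme therefore has Bayes risk at least $mB^2/12$, whereas the reference system attains $m/((1-\varepsilon)J_2)$. For large $B$, (9) needs a remainder of order $m$.

Now let $\mathcal M=\{-B,B\}^m\times\{0\}^{n-m}$. The threshold zero attains the error $4mB^2P(\xi_1>B/\sigma)$. The reference system in (10) has a noise level $\sigma'>\sigma$, and its minimax error is at least $mB^2P(\xi_1>B/\sigma')$. For large $B$, (10) also needs a remainder of order $m$.

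## 6 Conclusion

This paper compared quantized and exact observations for bounded model classes without structural assumptions. With designed thresholds and known smooth i.i.d. noise, the attainable mean-square errors agree with those of a Gaussian system of precision $J_L$, up to a small slack and an entropy term. For i.i.d. inputs and classes that are totally bounded in the uniform norm, one quantized observation is asymptotically worth $J_L/J_\infty$ exact ones.

Several problems remain open. The transferred schemes come from a minimax argument and require posterior means, so efficient implementations must be found class by class. Feedback is allowed in the thresholds and in an additive control, but not in inputs that interact with the unknown parameter. Colored noise and unknown noise laws are also not covered.

## Appendix

Throughout, $L\ge2$ is arbitrary and $\mu$ has a finitely supported prior on $\mathcal M$. We denote by $V$ the cell containing $\mu$ in a partition attaining $N(\eta)$. For any data $O$, put $\Sigma(O)=E\operatorname{Cov}(\mu\mid O)$.

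For a matrix $Q\succeq0$, let $U_Q=Q^{1/2}\mu+\xi$ with an independent standard normal vector $\xi$. Put $\mathcal I(Q)=I(\mu;U_Q)$, so that $\mathcal I(\lambda)=\mathcal I(\lambda I_n)$. Observations $U_Q$ and $U_{Q'}$ with independent noises are together equivalent to $U_{Q+Q'}$. In particular, $\mathcal I$ is monotone.

By [17], for a square integrable vector $X$, the derivative of $I(X;\sqrt sX+\xi)$ in $s$ is half the minimum mean-square error of $X$. Applying this to $X=W^{1/2}\mu$ conditionally on $O$ gives

$$s\operatorname{tr}W\Sigma(O,U_{sW})\le2I(\mu;U_{sW}\mid O)\le s\operatorname{tr}W\Sigma(O). \tag{A1}$$

A *sensor* will mean a finite-valued randomized function, the identity map, or a revealed random choice between the two. If it is applied to $h+d_1$ and returns $O$, its Fisher information at $h$ is $j(h)=E(E[\psi(d_1)\mid O])^2$.

**Lemma A1.** There is $C_0$, depending only on $A$ and $B$, such that for every sensor, every random $h\in[-B,B]$ independent of the noise, every $g\in[-B,B]$ and every $\eta>0$,

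$$|2I(h;O)-j(g)\operatorname{Var}h|\le C_0\big(\eta\operatorname{Var}h+P(|h-g|>5\eta)\big). \tag{A2}$$

The same holds for any family of laws on a finite set whose probabilities are positive and twice continuously differentiable in $h$ on a compact interval, with a constant depending on the family.

*Proof.* Assumption 2 gives $|\log(p(y-x)/p(y))-x\psi(y)|\le Ax^2/2$. Integrating the resulting lower bound on $p(y-x)$ shows that $Ee^{x\psi(d_1)}\le e^{Ax^2/2}$ for all $x$. For $|x|\le2B$, the likelihood ratio therefore equals $1+x\psi+x^2r_x$, where $|r_x|\le C(1+\psi^2)e^{2B|\psi|}$. All moments of this envelope are bounded in terms of $A$ and $B$.

Let $m=Eh$ and $X=h-m$, and let $P_h$ be the law of $O$ given $h$. Conditioning on $O$ under $P_m$ gives

$$\frac{\mathrm dP_{m+x}}{\mathrm dP_m}=1+xE[\psi\mid O]+x^2E[r_x\mid O].$$

For $t\ge0$ we have $|t\log t-t+1-(t-1)^2/2|\le|t-1|^3/2$. Hence

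$$\mathrm{KL}(P_{m+x}\|P_m)=j(m)x^2/2+O(|x|^3).$$

Since $EX=0$, the mixture $\bar P=EP_h$ satisfies

$$\mathrm{KL}(\bar P\|P_m)\le\chi^2(\bar P\|P_m)\le C(EX^2)^2\le CE|X|^3.$$

As $I(h;O)=E\,\mathrm{KL}(P_h\|P_m)-\mathrm{KL}(\bar P\|P_m)$, we obtain

$$|2I(h;O)-j(m)\operatorname{Var}h|\le CE|X|^3 .$$

For a finite-valued sensor, differentiation gives

$$j'=2E\big(E[\psi\mid O]\,E[\psi^2-\psi'\mid O]\big)-E\big(E[\psi\mid O]\big)^3,$$

so $|j'|\le C$. For the identity, $j$ is constant. For a revealed choice, $j$ is the corresponding average.

Finally, put $b=P(|h-g|>5\eta)$. Then $|m-g|\le5\eta+2Bb$ and $E|X|^3\le10\eta\operatorname{Var}h+Cb$. These bounds prove (A2). For a smooth positive family on a finite set, the expansion of the likelihood ratio and the bound on $j'$ follow from Taylor's formula, and the rest is unchanged. ∎

We take $C_0$ large enough that (A2) also holds for Gaussian noises of precision at most $2J_\infty$.

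**Lemma A2.** Let $O_1,\dots,O_n$ be observations, and let $g_k=E[\mu_k\mid O_{<k}]$. Suppose that a binary function $b_k$ of $O_k$ satisfies $P(b_k=1\mid\mu,O_{<k})=G_k(\mu_k)$, where $G_k$ is determined by $O_{<k}$ and $G_k'\ge c>0$ on $[-B,B]$. Then

$$\sum_{k=1}^nP(|\mu_k-g_k|>5\eta)\le\frac{1+2B/\eta}{2c^2\eta^2}\log N(\eta).$$

*Proof.* Work conditionally on $O_{<k}$, and put $\iota=I(V;b_k)$. By continuity, $P(b_k=1)=G_k(m_0)$ and $P(b_k=1\mid V)=G_k(m_V)$, where $m_0,m_V\in[-B,B]$ and $|m_V-\mu_k|\le\eta$. Pinsker's inequality gives $\iota\ge2c^2E(m_V-m_0)^2$. Hence

$$b:=P(|\mu_k-m_0|>2\eta)\le\frac{\iota}{2c^2\eta^2},\qquad |g_k-m_0|\le2\eta+2Bb.$$

If $2Bb\le\eta$, then $P(|\mu_k-g_k|>5\eta)\le b$. Otherwise this probability is at most $1<2Bb/\eta$. Now take expectations and use $\sum_kI(V;O_k\mid O_{<k})\le\log N(\eta)$. ∎

**Lemma A3.** Let $O=(O_0,\dots,O_n)$, where $O_0$ is either trivial or consists of $V$ and an independent seed. For $k\ge1$, let $O_k$ be the output of a sensor applied to $y_k$. Suppose that this sensor and a number $g_k\in[-B,B]$ are determined by $O_{<k}$, and that the Fisher information of the sensor at $g_k$ equals a constant $\lambda$. Let $0<\tau<\lambda$ and $\eta\le\tau/(2C_0)$, and put

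$$\Gamma=\sum_kP(|\mu_k-g_k|>5\eta),\qquad r=C_0\Gamma+\log N(\eta),\qquad \Pi=\sum_kE\operatorname{Var}(\mu_k\mid O_{<k}).$$

Then, for every $Q\succeq0$,

$$\mathcal I((\lambda-\tau)I_n+Q)-r\le I(\mu;O,U_Q)\le\mathcal I((\lambda+\tau)I_n+Q)+r, \tag{A3}$$

$$|2I(\mu;O)-\lambda\Pi|\le\tau\Pi+2r. \tag{A4}$$

*Proof.* Let $z$ be the output of a reference system of precision $\lambda'=\lambda\pm\tau$ with independent noise. Put

$$D_k=I(\mu;O_0,\dots,O_k,z_{k+1},\dots,z_n,U_Q),\qquad \mathcal C_k=(O_{<k},z_{>k},U_Q).$$

Given $\mathcal C_k$, the sensor at time $k$ is known, and both $O_k$ and $z_k$ depend on $\mu$ only through $\mu_k$. Thus

$$D_k-D_{k-1}=I(\mu_k;O_k\mid\mathcal C_k)-I(\mu_k;z_k\mid\mathcal C_k).$$

Write $\nu_k=E\operatorname{Var}(\mu_k\mid\mathcal C_k)$. Applying (A2) conditionally to both terms gives

$$|2(D_k-D_{k-1})-(\lambda-\lambda')\nu_k|\le\tau\nu_k+2C_0P(|\mu_k-g_k|>5\eta).$$

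Hence $D_n\ge D_0-C_0\Gamma$ for $\lambda'=\lambda-\tau$, and $D_n\le D_0+C_0\Gamma$ for $\lambda'=\lambda+\tau$. Moreover, $D_n=I(\mu;O,U_Q)$ and

$$0\le D_0-\mathcal I(\lambda'I_n+Q)\le\log N(\eta).$$

This proves (A3). For (A4), apply (A2) to the terms of the sum in $I(\mu;O)=I(\mu;O_0)+\sum_kI(\mu_k;O_k\mid O_{<k})$. ∎

**Lemma A4.** Under the conditions of Lemma A3 and Assumption 3, for every $s>2K\tau$,

$$\operatorname{tr}W\Sigma(O)\ge(1-2K\tau/s)\operatorname{tr}W\Sigma^\circ(\lambda+s)-4r/s .$$

*Proof.* Put $s'=s-2K\tau$ and $Q'=(\lambda+\tau)I_n+s'W$. Assumption 3 gives $Q'\preceq(\lambda-\tau)I_n+sW$ and $Q'\preceq(\lambda+s)I_n$. By (A1), (A3) and (A1) again,

$$\begin{aligned}s\operatorname{tr}W\Sigma(O)&\ge2I(\mu;O,U_{sW})-2I(\mu;O)\\&\ge2\mathcal I(Q')-2\mathcal I(\lambda+\tau)-4r\\&\ge s'\operatorname{tr}W\Sigma^\circ(\lambda+s)-4r .\end{aligned}$$

Dividing by $s$ proves the lemma. ∎

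**Proof of Proposition 1.** We first compute the Fisher informations at $\mu_k=g_k$. By (7), the law of $q_k$ given $q_k'=i$ is then

$$(1-e_i)\mathbf 1\{j=i\}+e_iw_j,\qquad 0\le j<L.$$

By (5), the score $s_{q_k}$ has variance $\rho$ under each of these laws. So the conditional Fisher information of $q_k$ equals $\rho$ for every value of $q_k'$. The pair $(q_k,q_k')$ has Fisher information $\lambda$. By the law of total variance, $q_k'$ alone has Fisher information $\lambda-\rho$.

The probability that $q_k'=L-1$ is an increasing affine function of $1-F(g_k+a_{L-1}-\mu_k)$. Its derivative in $\mu_k$ is bounded below by a positive constant, so Lemma A2 gives $\Gamma\le CH(\eta)$.

The thresholds depend only on past values of $q'$. Hence Lemma A3 applies both to $(q,q')$, with constant $\lambda$, and to $q'$, with constant $\lambda-\rho$. In both cases $r\le CH(\eta)$. Below, $\tau<\rho$ is chosen small in terms of $\gamma$ and $\rho$, and then $\eta$ is chosen small.

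i) The joint law of the observations factorizes:

$$P(q,q'\mid\mu)=\prod_kw_{q_k}(\mu_k-g_k)\,T(q_k'\mid q_k).$$

Given $\mu$ and the whole sequence $q'$, the $q_k$ are therefore independent, with probabilities proportional to $w_j(\mu_k-g_k)T(q_k'\mid j)$. As functions of $\mu_k-g_k\in[-2B,2B]$, these are $L$ fixed smooth positive families, each with Fisher information $\rho$ at zero. The last assertion of Lemma A1 gives, for small $\eta$,

$$\begin{aligned}2I(\mu;q\mid q')&=2\sum_kI(\mu_k;q_k\mid q',q_{<k})\\&\ge(\rho-\tau)\sum_kE\operatorname{Var}(\mu_k\mid q',q_{<k})-C\Gamma\\&\ge(\rho-\tau)\operatorname{tr}\Sigma-CH(\eta).\end{aligned}$$

On the other hand, (A3) for the two records and (A1) give

$$\begin{aligned}2I(\mu;q\mid q')&\le2\mathcal I(\lambda+\tau)-2\mathcal I(\lambda-\rho-\tau)+CH(\eta)\\&\le(\rho+2\tau)\operatorname{tr}\Sigma^\circ(\lambda-2\rho)+CH(\eta).\end{aligned}$$

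Choosing $\tau$ with $(\rho+2\tau)/(\rho-\tau)\le1+\gamma$ proves i).

ii) Apply Lemma A4 to $(q,q')$ with $K=2$, $s=2\rho$ and $\tau\le\gamma\rho/2$.

iii) Apply (A4) and (A3) to $q'$. Since $\Pi=\sum_kE(g_k-\mu_k)^2$ and $\tau<\rho$,

$$(\lambda-2\rho)\Pi\le2I(\mu;q')+CH(\eta)\le2\mathcal I(\lambda)+CH(\eta).$$

This completes the proof. ∎

**Lemma A5.** Fix $n$ and one of the error criteria of this paper, under the corresponding assumptions on the model class. Let $\mathcal S$ be a class of procedures that is closed under finite random mixtures and whose estimates take values in $[-B,B]$. Let $R_0$ be the error function of any procedure, for quantized or exact data, and let $\alpha,b\ge0$. Suppose that for every finitely supported prior, some member of $\mathcal S$ has Bayes risk at most the prior mean of $\alpha R_0+b$. Then for every $\delta>0$, some member of $\mathcal S$ has error at most $\alpha R_0(\theta)+b+\delta$ for all $\theta$.

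*Proof.* By Assumption 2, the divergence between the laws of $(y_1,\dots,y_n)$ under $\mu$ and $\mu'$ is at most $A\|\mu-\mu'\|^2/2$. The same holds for (4) with $\lambda$ in place of $A$. For i.i.d. inputs the bound is $A\|f-f'\|_2^2/2$ per observation. By data processing and Pinsker's inequality, the error functions of the members of $\mathcal S$ are uniformly equicontinuous on the model class, which is totally bounded.

Partition the class into finitely many sets, on each of which all these functions vary by at most $\delta/3$. In each set choose a point at which $\alpha R_0$ is within $\delta/3$ of its infimum over the set. Sets where this infimum is infinite can be ignored.

The vectors of values of $R-\alpha R_0-b$ at the chosen points, as the procedure ranges over $\mathcal S$, form a convex set. If none of them had all coordinates below $\delta/3$, a separating hyperplane would give a prior under which all of them have mean at least $\delta/3$. This contradicts the hypothesis. A procedure whose vector has all coordinates below $\delta/3$ satisfies the conclusion. ∎
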